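# High-Order Chain-of-Integrators Systems with Full State Constraints Can Have Infinitely Many Blocked Intervals in Bounded Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—The manifold-intercept method (MIM) chooses the direction of motion of a chain of integrators by comparing the initial position with one threshold. This paper bounds how far such a test can be improved when the terminal state is arbitrary. For every order $n\ge24$, a problem with symmetric box constraints is constructed whose feasible initial positions, with all other data fixed, form infinitely many connected components. Hence, no finite number of thresholds decides even feasibility. The cause is that, for every $n\ge23$, the feasible durations can have infinitely many gaps, called blocked intervals, in a bounded window. If the lower bound of the third state is zero, these orders drop to 5 and 4. Without state constraints, the maximum number of blocked intervals lies between $(1/32-o(1))n^2$ and $\lfloor n^2/4\rfloor$, and the optimal direction needs $\Theta(n^2)$ thresholds in the worst case.

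## I. Introduction

Chains of integrators model machine axes with limited velocity, acceleration, jerk, and higher derivatives. An axis that ends at rest can wait, so every duration above the minimum is feasible. An axis that must end in motion cannot wait, and some longer durations may be impossible. These blocked intervals restrict the synchronization of several axes. They also shape the switching manifold of the next higher order.

Wang et al. [1] proposed MIM for arbitrary orders, boundary states, and symmetric box constraints. MIM solves the sub-problem without the position and computes one *proper position* from it. It then accelerates or brakes according to whether the initial position is lower or higher. Wang, Hu, and Jin [2] observed that the third-order switching surface is not single-valued, and replaced this test with a parity test on up to three thresholds. This raises the question of how many thresholds higher orders require.

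Kröger and Wahl [3] studied blocked intervals under the name of inoperative time intervals. Berscheid and Kröger [4, Lemma IV.3] state that third-order problems without position constraints have at most two. Korobov and Sklyar [5] reduced time-optimal control without state constraints to Markov's moment problem, and Haddad and Halder [6] described the corresponding reachable sets as semialgebraic sets. Robbins [7] found chattering at third-order state constraints. Wang et al. [8] solved the chattering arc of the fourth-order chain exactly. The reduction in [5] and the arc in [8] are both used below. To the best of our knowledge, the growth of the number of blocked intervals with the order, and the possibility of their accumulation, have not been settled in the literature.

The contributions of this paper are as follows.

1. Blocked intervals can accumulate at a finite duration (Theorem 3). This holds at every order $n\ge23$ under symmetric boxes. It holds at every order $n\ge4$ if the lower bound of $x_3$ is zero, which includes snap-limited motion without reversal.
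2. One order higher, the feasible initial positions can form infinitely many components (Theorem 4). Thus the finite test of [2] has no counterpart at these orders, and every finite list of switching laws misses infinitely many whole components.
3. Without state constraints, the worst-case numbers of blocked intervals and of thresholds are both $\Theta(n^2)$ (Theorems 1 and 2).

## II. Problem Formulation

With the input bound normalized, the problem of [1] is to minimize $T$ subject to

$$
\begin{aligned}
&\dot x_1=u,\quad \dot x_k=x_{k-1}\ (2\le k\le n),\quad \boldsymbol x(0)=\boldsymbol x_0,\quad \boldsymbol x(T)=\boldsymbol x_{\rm f},\\
&|u|\le1,\quad |x_k|\le M_k\ (1\le k\le n),
\end{aligned}\tag{1}
$$

where $0<M_k\le\infty$. The state $x_n$ is the position. The **one-sided variant** replaces $|x_3|\le M_3$ with $0\le x_3\le M_3$.

**Definition 1.** Let $\mathcal T\subset[0,\infty)$ be the set of feasible durations, which is closed by weak compactness of the controls. A **blocked interval** is a bounded component of $[\min\mathcal T,\infty)\setminus\mathcal T$.

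**Definition 2.** A **vertical line** is a family of problems in which only $x_{0n}$ varies. Its parameter is the displacement $D=x_{{\rm f}n}-x_{0n}$. Deleting $x_n$ gives its **sub-problem**.

Along a vertical line, the test of MIM changes its answer once. All examples below are obtained by sliding one profile past another.

**Lemma 1.** *Let $0\le k<n$, and read $x_k$ as $u$ if $k=0$. Let $G,H$ have locally bounded $k$-th derivatives, with $G=0$ on $(b,\infty)$ and $H=0$ on $(-\infty,a)$. Fix $t_{\rm s},t_{\rm e}$. Whenever $t_{\rm s}-\tau<a$ and $t_{\rm e}+\tau>b$, the function $x_k(t)=G(t)+H(t-\tau)$ extends to a solution of the dynamics on $[t_{\rm s},t_{\rm e}+\tau]$ whose end states do not depend on $\tau$.*

*Proof.* Differentiate to obtain the lower states. For the higher states, integrate $G$ from the right and $H$ from the left. Only $G$ contributes at $t_{\rm s}$, and only $H$ at $t_{\rm e}+\tau$. ∎

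These solutions need not satisfy the constraints.

## III. Blocked Intervals Without State Constraints

Throughout this section, $M_k=\infty$ for all $k\geq1$.

### A. Number of Blocked Intervals

**Theorem 1.** *Without state constraints, the maximum number $B_n$ of blocked intervals at order $n$ satisfies*

$$(1/32-o(1))\,n^2\le B_n\le\lfloor n^2/4\rfloor .$$

*Proof of the upper bound.* Put $f=(1+u)/2$. By integration by parts, the boundary states prescribe $h_k=\int_0^Tt^kf\,dt$ for $0\le k<n$. Each $h_k$ equals $T^{k+1}/(2k+2)$ plus a polynomial in $T$ of degree at most $k$. Define $c_k(T)$ by

$$\exp\Big(\sum_k h_kz^{k+1}\Big)=\sum_k c_kz^k.$$

For $T>0$, Markov's theorem [9] states that some $f:[0,T]\to[0,1]$ has these moments if and only if $c_0,\dots,c_n$ are moments of a nonnegative measure on $[0,T]$. By the truncated Hausdorff theorem [9], this is equivalent to $A(T)\succeq0$, where

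$$
A=\begin{cases}(c_{i+j+1})_{0}^{m-1}\oplus(Tc_{i+j}-c_{i+j+1})_0^{m-1},&n=2m-1,\\
(c_{i+j})_0^{m}\oplus(Tc_{i+j+1}-c_{i+j+2})_0^{m-1},&n=2m.\end{cases}
$$

If $0\in\mathcal T$, then $c_k(0)=0$ for $k\ge1$, so $A(0)\succeq0$ as well.

The polynomial $c_k$ has degree $k$. Its leading coefficient is the $k$-th moment of the arcsine law on $[0,1]$. Hence, $A\succ0$ for large $T$, and $(-1)^nA\succ0$ as $T\to-\infty$. The degree of $\det A$ is $2m^2$ for odd $n$ and $2m(m+1)$ for even $n$.

By Rellich's theorem [10], the $n+1$ eigenvalues of $A$ can be labeled as analytic functions on $\mathbb R$. Their zeros, with multiplicity, number at most $\deg\det A$. Consider the maximal intervals on which an eigenvalue is negative. Each finite endpoint uses one zero, since an endpoint shared by two intervals of the same eigenvalue is a multiple zero. Each blocked interval contains such an interval. Let $b$ be the number of blocked intervals.

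For odd $n$, there are $2m$ further intervals unbounded below. Thus $2b+2m\le2m^2$.

For even $n$, let $A(0)$ have $k$ negative and $k'$ zero eigenvalues. It has a principal submatrix $B\oplus(-B)$ with $B$ of size $m$. If $B$ has nullity $z$, interlacing gives $k\ge m-z$ and $k+k'\ge m+z$, so $2k+k'\ge2m$. The $k$ intervals containing $0$ use $2k$ zeros. At most one of the $k'$ zeros at $0$ has been assigned to a blocked interval. Thus $2b+2m-1\le2m(m+1)$.

In both cases, $b\le\lfloor n^2/4\rfloor$.

*Proof of the lower bound.* Two pulse trains with slightly different spacings are slid past each other, as on a vernier scale. For large $n$, let $N=\lfloor n/8\rfloor$, $\varepsilon=N^{-4}$, $\rho=1+1/(4N)$, and

$$g(t)=\tfrac12\operatorname{sgn}t-2\sum_{0<|i|\le N}\operatorname{sgn}(i)\mathbf 1_{|t-i|<\varepsilon},\qquad u_\tau(t)=g(t)+g\Big(\frac{t-\tau}{\rho}\Big).$$

Apply Lemma 1 on $[-3N,3N+\tau]$ for $|\tau|\le N$, with $G=g-\frac12$ and $H=g(\cdot/\rho)+\frac12$. By convex separation, the duration $6N+\tau$ is feasible if and only if

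$$\int\lambda u_\tau\le\int|\lambda|\quad\text{for all polynomials }\lambda\text{ of degree}<n.\tag{2}$$

Let $S$ be the interval between $0$ and $\tau$. The pulse centers $i$ and $\tau+\rho j$ coincide at $\tau_{ij}=i-\rho j$. These are distinct points of the lattice $\mathbb Z/(4N)$.

Suppose that $|\tau|\ge\frac12$ and no pulses overlap. Then $|u_\tau|=1$ outside $S$, and $\int_S|u_\tau|\le18N\varepsilon$. Markov's derivative inequality gives $\max_S|\lambda|\le4n^2|S|^{-1}\int_S|\lambda|$. Hence, (2) holds for large $n$.

Now let $\tau=\tau_{ij}$ with $i\ne j$ and $N^{2/3}\le i,j\le N$. Exactly one pair of pulses overlaps, and it lies outside $S$. Put

$$\Pi(x)=\prod_{0<|k|\le N}\big((x-k)^2-\varepsilon^2\big),\qquad \lambda(t)=\frac{t\,\Pi(t)\,\Pi((t-\tau)/\rho)}{(t-i)^2-\varepsilon^2}.$$

The degree of $\lambda$ is $8N-1<n$. Outside $S$, we have $\lambda u_\tau=|\lambda|$, except that $\lambda u_\tau=3|\lambda|$ for $|t-i|<\varepsilon$. On $S$, we have $|u_\tau|\le2$. Therefore,

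$$\int(\lambda u_\tau-|\lambda|)\ge2\int_{|t-i|<\varepsilon}|\lambda|-3N\max_S|\lambda|.\tag{3}$$

Let $F_l=(N+l)!\,(N-l)!$, which is the product of $|l-k|$ over $|k|\le N$, $k\ne l$. Comparing factors gives

$$|\lambda(t)|\ge N^{-O(1)}F_i^2F_j^2\quad(|t-i|\le\varepsilon/2),\qquad |\Pi(x)|\le4N^2F_{\lfloor|x|\rfloor}^2\quad(|x|<N).$$

The ratio $F_{l+1}/F_l=(N+l+1)/(N-l)$ exceeds 1 and increases with $l$. Thus $F_lF_{l'}\le F_0F_{l+l'}$ and $F_l/F_0\ge e^{l^2/(2N)}$. On $S$, we have $|t|+|t-\tau|/\rho\le\max(i,j)$, so

$$\max_S|\lambda|\le N^{O(1)}F_0^2F_{\max(i,j)}^2.$$

The first term on the right of (3) therefore exceeds the second by a factor of at least $N^{-O(1)}e^{N^{1/3}}$, and (2) fails.

By symmetry, the same holds for $(-i,-j)$. This gives $(2-o(1))N^2$ infeasible shifts. Each lies between the two feasible shifts $\tau_{ij}\pm1/(8N)$, which have feasible neighborhoods. ∎

### B. Number of Thresholds

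Let $\sigma(D)\in\{\pm1\}$ be the initial value of the time-optimal control along a vertical line. This control is bang-bang with at most $n-1$ switches. Sign changes of $\sigma$ are counted over those $D$ for which it has exactly $n-1$.

**Theorem 2.** *Without state constraints and for $n\geq 2$, the function $\sigma$ changes sign at most $2\lfloor(n-1)^2/4\rfloor+1$ times along every vertical line. Along some vertical line, it changes sign at least $(1/16-o(1))n^2$ times.*

*Proof.* Let $I_0<\dots<I_b$ be the components of $\mathcal T$ for the sub-problem. At each $T\in\mathcal T$, the attainable displacements form an interval $[D^-(T),D^+(T)]$.

A control has its first $n-1$ moments on the boundary of the moment body exactly when it is bang-bang with at most $n-2$ switches. It is then the only control with these moments, and $\det A(T)=0$ for the sub-problem. Hence, only finitely many $D$ are omitted from the count. Moreover, the left endpoint of $I_i$ admits a single displacement $D_i$.

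The functions $D^\pm$ are continuous on $\mathcal T$. This follows from convexity in the interior of the moment body, and from uniqueness and compactness on its boundary. Thus the displacements attainable during $I_i$ form an interval $J_i$. Also $J_b=\mathbb R$, since all large durations are feasible at order $n$.

Given $D$, take the least $i$ with $D\in J_i$. At the optimal time, $D=D^+$ if $D>D_i$, and $D=D^-$ if $D<D_i$. A control $\pm\operatorname{sgn}\prod_{k=1}^{n-1}(t_k-t)$ attains $D^\pm$, respectively, and $D^-<D^+$ there. Consequently,

$$\sigma(D)=\operatorname{sgn}(D-D_i).$$

So $\sigma$ is obtained from $\operatorname{sgn}(D-D_b)$ by overwriting it on $J_{b-1},\dots,J_0$ in turn. Each step adds at most three sign changes and keeps the total odd, so it adds at most two. Theorem 1 gives the upper bound.

For the lower bound, take the example of Theorem 1 as the sub-problem. Add $V$ to both boundary values of $x_{n-1}$. This preserves $\mathcal T$ and adds $VT$ to $D^\pm(T)$. For large $V$, the intervals $J_0,\dots,J_{b-1}$ are disjoint and lie below $D_b$. Then $\sigma=-1$ between them, while $\sigma=+1$ on a subinterval of $J_i$ whenever $I_i$ has positive length. ∎

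## IV. Costate Analysis of Chattering Arcs

A function $y$ is called **admissible** if $y\ge0$ and $y''$ is 1-Lipschitz. Its **jet** is $(y,y',y'')$.

Let $\varphi\in C^1$ satisfy $\varphi'''=p-\mu$, where $p$ is continuous and $\mu\ge0$ is a finite measure. Let $\tilde y$ be admissible. Let $z$ have a Lipschitz second derivative and the same end jets as $\tilde y$. Three integrations by parts give

$$
\begin{aligned}
\int p\,(\tilde y-z)&=\int\tilde y\,d\mu+\int(|\varphi|-\varphi\tilde y''')-\Delta,\\
\Delta&=\int z\,d\mu+\int(|\varphi|-\varphi z''').
\end{aligned}\tag{4}
$$

The two integrals preceding $-\Delta$ are nonnegative.

### A. The Self-Similar Arc

**Proposition 1** ([8, Theorem 4]). *There are constants*

$$\alpha\approx0.1660687,\quad\theta\approx4.2479105,\quad(s_1,s_2,s_3)\approx(1.995912,\,3.702902,\,4.368385),$$

*an admissible $Y$ with jet $(0,0,1)$ at $0$, and $\Phi\in C^1[0,\infty)$ with the following properties. On $[0,\theta]$, $\Phi$ equals $\Phi_0=\frac16\prod_k(t-s_k)$. Moreover,*

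$$Y(\theta+\alpha t)=\alpha^3Y(t),\qquad\Phi(\theta+\alpha t)=\alpha^3\Phi(t).$$

*Both functions vanish beyond $\theta_\infty=\theta/(1-\alpha)\approx5.093837$. Before that time, $Y'''=\operatorname{sgn}\Phi$, and $Y$ vanishes exactly at the contacts $\theta_\infty(1-\alpha^i)$, $i\ge0$.*

The interval between consecutive contacts is called a **hop**. Each hop has two switches. Since $\Phi''$ jumps downward at the contacts, $1-\Phi'''$ is a nonnegative measure carried by $\{Y=0\}$. The computation (4) then shows that $Y$ uniquely minimizes $\int_0^\infty y$ among admissible functions with its initial jet. Direct integration gives

$$1.344<J^*:=\int_0^\infty Y<1.346.$$

All decimal inequalities below have margins far larger than the rounding errors in these constants. The next lemma will supply the feasible and the blocked durations.

**Lemma 2.**

1. *Some admissible $\hat Y$ has jet $(0,0,1)$ at $0$, equals $(t-4)^3/6$ for $t\ge5$, and satisfies $\gamma_1:=\int_0^\infty\big(Y+(t-4)_+^3/6-\hat Y\big)>0$.*
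2. *$\gamma_2:=\int_{s_3}^{\theta_\infty}\Phi_0Y'''>0.001$.*

*Proof.* Let $b_2=157/42$. Let $b_1-\frac52<b_3-\frac52$ be the roots of $x^2-\frac{26}{21}x-\frac78$. For $k=1,2,3,4$, the sums $b_1^k-b_2^k+b_3^k$ equal $\frac52$, $8$, $32$, and $144.083\ldots$. Define

$$\hat Y=\frac{t^2}2-\frac{t^3}6+\frac{(t-b_1)_+^3-(t-b_2)_+^3+(t-b_3)_+^3}{3}.$$

Then $|\hat Y'''|=1$, and $\hat Y\ge0$ on $[0,3]$. For $t\ge3$, the first three sums give

$$6\hat Y=(t-4)^3+2(b_3-t)_+^3-2(b_2-t)_+^3.$$

This is nonnegative for $t\ge4$. Since $b_2<4$ and $4.24<b_3<5$, it is at least $1.44s^2-s^3\ge0$ at $t=4-s$, $0\le s\le1$. The fourth sum gives

$$\int_0^\infty\big(\hat Y-(t-4)_+^3/6\big)=\frac{144.083\ldots}{12}-\frac{32}3<1.341<J^*.$$

For the second claim, put $s=s_3-\theta$. Then $Y(s_3)=\alpha s^2/2-s^3/6\approx0.000914$ and $Y'(s_3)\approx0.012750$. Also $\Phi_0'(s_3)\approx0.26314$ and $\Phi_0''(s_3)\approx1.01265$. Integration by parts yields

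$$\gamma_2\ge(\Phi_0'Y'-\Phi_0''Y)(s_3)-\alpha^4J^*>0.00335-0.00093-0.00103.\qquad∎$$

### B. Rigidity of the Costate

The following fact is used repeatedly.

**(U)** *A $C^1$ function that is quadratic on each side of a knot, with two zeros strictly on each side, vanishes identically.*

Otherwise, its logarithmic derivative at the knot would be positive from the left and negative from the right.

Let $\ell=5.06$. The interval $(0,\ell)$ contains two contacts and six switches of $Y$.

**Lemma 3.** *Let $\psi\in C^1[0,\ell]$ vanish at these six switches and satisfy $\psi'''=c(\theta_\infty-t)^j$ between contacts, where $j\ge0$ is an integer. If $j=0$, then $\psi=c\Phi$. If $j\ge1$, then $c=0$ and $\psi=0$.*

*Proof.* The cases $j=0$ and $c=0$ follow from (U). Suppose that $j\ge1$ and, after scaling, $c=6$. The function $\alpha^{-3-j}\psi(\theta+\alpha t)$ satisfies the same equation and vanishes at the first four switches. By (U), it equals $\psi$. Hence,

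$$\psi(\theta)=\alpha^{3+j}\psi(0),\qquad\psi'(\theta)=\alpha^{2+j}\psi'(0).\tag{5}$$

On $[0,\theta]$, write $\psi=\omega v$ with $\omega=(t-s_1)(t-s_2)$. Then $v'(t)$ is the divided difference $\psi[s_1,s_2,t,t]$. By the Hermite–Genocchi formula, it is an average of $(\theta_\infty-\xi)^j$ over $\xi\in[0,\theta]$, where $\xi$ has mean $(s_1+s_2+2t)/4$. Thus $0<v'\le\theta_\infty^j$, and Jensen's inequality gives $v'(\theta)>1.5$.

The values $\omega(0),\omega(\theta),\omega'(0),\omega'(\theta)$ are approximately $7.3907$, $1.2274$, $-5.6988$, $2.7970$. The first equation in (5) gives $v(\theta)=\kappa v(0)$ with $0<\kappa<1.01\alpha^{2+j}<0.005$. Hence, $|v(0)|\le4.27\,\theta_\infty^j$. The second equation now gives

$$1.8<\omega(\theta)v'(\theta)\le\alpha^2(\alpha\theta_\infty)^j\,(5.7\cdot4.27+7.4+2.8\cdot1.01\cdot4.27)<1.3,$$

since $\alpha\theta_\infty<1$. This is a contradiction. ∎

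**Lemma 4.** *Let $y_\nu\to Y$ in $C^2[0,\ell]$, with initial jet $(0,0,1)$. Suppose that $y_\nu$ minimizes $\int_0^\ell q_\nu y$ among admissible functions with its end jets. Suppose also that the continuous weights $q_\nu$ converge uniformly to $c(\theta_\infty-t)^j$, with $c\ne0$ and an integer $j\geq0$.*

*Then $j=0$ and $c>0$. For large $\nu$, there are $\varphi_\nu\in C^1$ and measures $\mu_\nu\ge0$ carried by $\{y_\nu=0\}\cap[1,\ell]$ such that*

$$\varphi_\nu'''=q_\nu-\mu_\nu,\qquad\varphi_\nu y_\nu'''=|\varphi_\nu|.$$

*Moreover, $\varphi_\nu\to c\Phi$ in $C^1$, their jets at $0$ converge to that of $c\Phi$, and $\mu_\nu\to c(1-\Phi''')$ weakly.*

*Proof.* The input bound forces $y\ge t^2/2-t^3/6$, so the state constraint need only be imposed on $[1,\ell]$. It is inactive at both ends of this interval. The maximum principle with state constraints [11] gives the displayed relations with $\kappa_\nu q_\nu$ in place of $q_\nu$. Here $\kappa_\nu\ge0$, and $\kappa_\nu$, $\mu_\nu$, and the initial jet of $\varphi_\nu$ are not all zero.

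Normalize the sum of their norms to 1, and consider any subsequential limit $(\kappa,\mu,\psi)$. The measure $\mu$ is carried by the two contacts. Since $\psi Y'''=|\psi|$, the function $\psi$ vanishes at the six switches.

If $\kappa=0$ or $j\ge1$, Lemma 3 makes the whole limit zero, which contradicts the normalization. Thus $j=0$, $\kappa>0$, and $\psi=\kappa c\Phi$. The sign of $\psi$ forces $c>0$. Dividing by $\kappa_\nu$ completes the proof. ∎

### C. Chattering Under a Variable Weight

**Lemma 5.** *There is $\delta>0$ such that the following hold for every continuous $p:[0,\infty)\to[1-\delta,1+\delta]$.*

1. *Among admissible functions with initial jet $(0,0,1)$, the cost $\int_0^\infty py$ has a unique minimizer $y$. It has contacts $0=t_0<t_1<\dots\to t_\infty<6$ and vanishes afterward. The numbers $a_i=y''(t_i)$ satisfy $0<a_{i+1}\le0.17a_i$.*
2. *On $[0,t_\infty)$, $y'''=\operatorname{sgn}\varphi$, where $\varphi\in C^1$ has two simple zeros per hop. Moreover, $\varphi'''=p-\mu$, with $\mu\ge0$ carried by $\{t_i\}_{i\ge1}$.*
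3. *The initial jet of $\varphi$ is continuous in $p$ for locally uniform convergence.*
4. *As $i\to\infty$, $(t_\infty-t_i)/a_i\to\theta_\infty$ and $a_i^{-3}y(t_i+a_it)\to Y$ in $C^2$. Also $a_i^{-3}\varphi(t_i+a_it)\to p(t_\infty)\Phi$ in $C^1[0,\ell]$, together with the jets at $0^+$.*

*Proof.* Minimizers exist by the Arzelà–Ascoli theorem and Fatou's lemma. The same argument shows that, when weights converge locally uniformly, their minimizers subconverge in $C^2_{\rm loc}$ to a minimizer for the limit weight. In particular, all minimizers approach $Y$ as $\delta\to0$.

For small $\delta$, Lemma 4 therefore gives a costate on $[0,\ell]$ with six simple zeros. Its measure has positive mass near each of the two contacts of $Y$. Since $y''>0$ there, $y$ has exactly one contact near each. In particular, $t_1<4.3$ and $0<a_1<0.17$.

The rescaled tail $a_1^{-3}y(t_1+a_1t)$ is a minimizer for $p(t_1+a_1t)$, which satisfies the same hypothesis. Iteration gives the contacts, with $t_\infty\le4.3/0.83<6$. The jet vanishes at $t_\infty$, so optimality gives $y=0$ afterward. The average of two minimizers is again a minimizer, and hence is bang-bang until it vanishes. This proves uniqueness.

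The costates obtained from consecutive tails agree on their overlap by (U), so they define $\varphi$. On the first two hops, (U) shows that $\varphi$ is determined by a nonsingular linear system. Its coefficients depend continuously on $p$, the contact time, and the switching times. This proves claim 3.

Finally, $p(t_i+a_it)\to p(t_\infty)$ locally uniformly. Hence, the rescaled tails converge to $Y$, so $a_{i+1}/a_i\to\alpha$ and $(t_{i+1}-t_i)/a_i\to\theta$. Claim 4 follows from Lemma 4 and (U). ∎

The next lemma shows that a saving made near $t_\infty$ can be offset exactly, in any finite number of moments.

**Lemma 6.** *Let $y$ be as in Lemma 5. On the polynomials of degree at most a fixed $m$, let $\Lambda_i$ be linear functionals with $\Lambda_i(q)=\varepsilon_i(q(t_\infty)+o(1))$, where $0<\varepsilon_i\to0$. Then there is $k$ with the following property. For all large $i$, some admissible $y_i$ has the initial jet of $y$, equals $y$ beyond $t_k$, and satisfies $\int q\,(y_i-y)=\Lambda_i(q)$ for all these $q$.*

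*Proof.* Let $K$ be the set of functionals $q\mapsto\int q(\tilde y-y)$ produced by all such modifications, with $k$ arbitrary. It is convex and contains $0$.

Suppose that evaluation at $t_\infty$ is not interior to the cone generated by $K$. Separation gives a polynomial $q\ne0$ with $q(t_\infty)\le0$ and $\Lambda(q)\ge0$ for all $\Lambda\in K$. Then $y$ minimizes $\int qy$ with fixed end jets on every interval $[t_i,t_i+\ell a_i]$. If $q$ vanishes to order $j\ge0$ at $t_\infty$, then

$$a_i^{-j}q(t_i+a_it)\to c(\theta_\infty-t)^j,\qquad c\ne0.$$

Lemma 4 gives $j=0$ and $q(t_\infty)=c>0$, which is a contradiction.

Hence, a positive multiple of evaluation at $t_\infty$ is interior to a simplex with vertices in $K$. One $k$ serves all these vertices. For large $i$, $\Lambda_i$ lies in the convex hull of the vertices and $0$. ∎

## V. Blocked Intervals With Full State Constraints

### A. Construction of the Boundary States

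The idea is to slide a cubic exit from the constraint across the tail of a chattering arc. For $|d|<1$, put $\tau=t_\infty-d$. A function $z_d$ is defined on $[t_{\rm s},\tau+2]$ as follows.

*1) Case 1. The one-sided variant, $n\ge4$:* Take $p\equiv1$, $y=Y$, $\varphi=\Phi$ on $[0,t_\infty)$, $\varphi_0=\Phi_0$, and $t_{\rm s}=0$. Let

$$x_3=z_d=Y+(t-\tau)_+^3/6.$$

*2) Case 2. Symmetric bounds, $n\ge23$:* The arc now lies at a nonzero level of $x_3$. To keep the boundary states fixed, the ramp up to this level must slide together with the exit. The costate is given zeros of high order at the switches of the ramp, so that sliding it has a negligible effect in (4).

For large $L$, let $(r_0,r_1,r_2,r_3)=-(41,31,11,1)L$, $t_{\rm s}=-42L$, and

$$Z(t)=(1-t/r_3)^4\prod_{k=0}^2(1-t/r_k)^5.$$

Fix a small closed ball around the initial jet of $\Phi$. For $\xi$ in this ball, let $P_\xi$ be the cubic with leading coefficient $1/6$ such that $ZP_\xi$ has jet $\xi$ at $0$. As $L\to\infty$, $(ZP_\xi)'''\to1$ uniformly on $[0,9]$ and in $\xi$. For large $L$, the coefficients of $P_\xi$ alternate in sign like those of $\Phi_0$, so $P_\xi<0$ for $t\le0$.

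Apply Lemma 5 to the weight $(ZP_\xi)'''$, continued as a constant beyond $9$. Map $\xi$ to the initial jet of the resulting costate. For large $L$, this is a continuous map of the ball into itself. Fix such an $L$ and a Brouwer fixed point $\xi$. Set $\varphi_0=ZP_\xi$ and $p=\varphi_0'''$, and take $y,\varphi$ from Lemma 5. Since the jets match, $\varphi$ extends to $t\le0$ as $\varphi_0$. Note that $\deg p=19\le n-4$.

The ramp

$$R(t)=\tfrac16\big[(t-r_0)_+^3-2(t-r_1)_+^3+2(t-r_2)_+^3-(t-r_3)_+^3\big]$$

increases from $0$ to $M_3:=2000L^3$. Let $g=y$ for $t\ge0$, and

$$g=\tfrac12t^2-\tfrac16\big[t^3+(r_3-t)_+^3+(r_0-t)_+^3\big]\quad\text{for }t\le0.$$

On $[t_{\rm s},0]$, we have $0\le g\le(1+L)t^2/2<M_3$. Define

$$z_d(t)=g(t)+M_3-R(t+d)+(t-\tau)_+^3/6,\qquad x_3=M_3-z_d.$$

On the five intervals into which the $r_k$ divide $[t_{\rm s},0]$, both $z_0'''$ and $\operatorname{sgn}\varphi$ take the values $+1,-1,+1,-1,-1$. For $d>0$, the switches at $r_1,r_2$ move left by $d$, and $z_d'''=0$ on $(r_0-d,r_0)$ and $(r_3-d,r_3)$.

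*3) Common properties:* In both cases, continue $\varphi$ beyond $t_\infty$ by $\varphi'''=p$ from the zero jet. The following properties hold, the last being vacuous in Case 1.

- **(P1)** By Lemma 1, all $z_d$ join the same states $\boldsymbol x_0,\boldsymbol x_{\rm f}$ in time $T_*-d$, where $T_*=t_\infty+2-t_{\rm s}$. Choose the remaining bounds $M_k$ finite but too large to be reached within time $4T_*$.
- **(P2)** Feasible trajectories of duration $T_*-d$ correspond to admissible $\tilde y$ with the end jets of $z_d$ and with $\int q(\tilde y-z_d)=0$ for all polynomials $q$ of degree at most $n-4$. This includes $q=p$. Case 2 also requires $\tilde y\le2M_3$.
- **(P3)** For $t\ge0$, $z_d=y+(t-\tau)_+^3/6$.
- **(P4)** For $t\le0$, $z_d$ satisfies the constraints if $d>0$. For either sign of $d$, $z_d'''=\operatorname{sgn}\varphi$ there, except within distance $|d|$ of the $r_k$, where $\varphi=O(d^4)$. This part therefore contributes $O(|d|^5)$ to $\Delta$ in (4).

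### B. Accumulation of Blocked Intervals

**Theorem 3.** *For every $n\ge23$, some problem (1) with all $M_k$ finite has infinitely many blocked intervals accumulating at a finite duration. The same holds for the one-sided variant at every $n\ge4$.*

*Proof.* Use the construction above, and write $\tau=t_i+\beta a_i$ with $i$ large.

*Step 1: Every $\beta\in[4.36,4.38]$ is infeasible.* Let $\varphi_i$ be the polynomial that equals $\varphi$ on $[t_i,t_{i+1}]$. By Lemma 5, $a_i^{-3}\varphi_i(t_i+a_it)\to p(t_\infty)\Phi_0$ locally uniformly. Thus $\varphi_i$ has a third zero $\tau_i=t_i+(s_3+o(1))a_i$. Since $\varphi_i'''=p>0$ on $[0,9]$, it is positive on $(\tau_i,9]$.

Apply (4) with $z=z_d$, using the costate that equals $\varphi$ before $t_i$ and $\varphi_i$ afterward. Its measure is carried by $t_1,\dots,t_i$, where $z_d=0$. Its sign equals $y'''$ on $(0,\tau_i)$, because $s_3<\theta+\alpha s_1$. By (P3) and (P4),

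$$
\begin{aligned}
\Delta&=\int_{\tau_i}^{\tau}\varphi_i-\int_{\tau_i}^{t_\infty}\varphi_i\,y'''+O(a_i^5)\\
&=p(t_\infty)\,a_i^4\Big(\int_{s_3}^{\beta}\Phi_0-\gamma_2+o(1)\Big),
\end{aligned}
$$

uniformly in $\beta$. The last integral is below $10^{-4}$, so Lemma 2 gives $\Delta<0$. A feasible $\tilde y$ would then satisfy $0=\int p(\tilde y-z_d)\ge-\Delta>0$, which is impossible.

*Step 2: $\beta=4$ is feasible.* For $t\ge t_i$, replace $z_d$ by $a_i^3\hat Y((t-t_i)/a_i)$. The result is admissible and has the same end jets. By Lemmas 2 and 5, the replacement changes $\int qz_d$ by

$$-\gamma_1a_i^4\big(q(t_\infty)+o(1)\big).$$

Lemma 6 restores all moments of degree at most $n-4$ by a modification on $[0,t_k]$, where $k\le i$. In Case 2, the bound $2M_3$ also holds. It follows from (P4) for $t\le0$, and from $\tilde y\le t^2/2+t^3/6\le162$ for $0\le t\le9$. Hence, (P2) is satisfied.

The durations in both steps converge to $T_*$ strictly from below. Therefore, infinitely many blocked intervals accumulate at $T_*$. ∎

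For example, consider snap-limited motion with $x_3\ge0$ from $(1,0,0,0)$ to $(2,\,2,\,4/3,\,J^*+2/3)$. For all large $i$, the duration $\theta_\infty+2-(\theta_\infty-\beta)\alpha^i$ is feasible at $\beta=4$ and blocked at $\beta=4.37$.

### C. Infinitely Many Position Thresholds

**Theorem 4.** *At every order at least 24, problem (1) has a vertical line, with all $M_k$ finite, on which the feasible initial positions form infinitely many connected components. The same holds for the one-sided variant at every order at least 5.*

*Proof.* Append a state $x_{n+1}$ to the order-$n$ example above. By Lemma 1, its displacement along $z_d$ is a constant $E_*$. We first show that its displacement $E$ along any feasible order-$n$ trajectory of duration $T_*-d\in[0,4T_*]$ satisfies

$$|E-E_*|\le C|d|.\tag{6}$$

Since $E$ is bounded, it suffices to treat small $|d|$.

Lemma 5 gives $\mu(\{t_i\})=O(a_i)$ and $\varphi=O(|t-t_\infty|^3)$ near $t_\infty$. Hence, (4) with the costate $\varphi$ and $z=z_d$ has $\Delta=O(d^4)$. It follows that

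$$\int|\varphi|\,|\tilde y'''-\operatorname{sgn}\varphi|=O(d^4).\tag{7}$$

If $d=0$, this forces $\tilde y=z_0$. Otherwise, the set $\{|\varphi|<|d|^3\}$ meets hop $i$ in measure $O(\min\{a_i,|d|^3/a_i^2\})$, since the rescaled zeros are uniformly simple. These bounds sum to $O(|d|)$, and the part beyond $t_\infty$ also has measure $O(|d|)$. Thus (7) gives

$$\int_{t\ge0}|\tilde y'''-\operatorname{sgn}\varphi|=O(|d|).\tag{8}$$

Let $Q=t^{\,n-\deg\varphi_0}\varphi_0$, so that $Q'''$ has degree $n-3$. By (P2), $E-E_*$ is a fixed multiple of

$$\int Q'''(\tilde y-z_d)=-\int Q\,(\tilde y'''-z_d''').$$

On $[t_{\rm s},0]$, $|Q|$ is at most a constant times $|\varphi|$. Also $\|z_d'''-\operatorname{sgn}\varphi\|_{L^1}=O(|d|)$. Therefore, (7) and (8) prove (6).

Now add a large $V\ge101C$ to both boundary values of $x_n$ and to $M_n$. The displacement becomes $D=VT+E$. Set

$$x_{{\rm f},n+1}=0,\qquad M_{n+1}=2VT_*,\qquad D_*=VT_*+E_*.$$

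For $|D-D_*|\le1$ and $0\le t\le4T_*$, the position at elapsed time $t$ is $V(t-T_*)+O(1)$, uniformly in $V$. For large $V$, the position bound thus excludes all durations $T\ge4T_*$ and is inactive for $T\le T_*$.

By (6), the trajectories of Step 2 give feasible displacements converging to $D_*$ strictly from below.

Let $d_i=t_\infty-t_i-4.37a_i$, so that $0<d_i<a_i$ for large $i$. Suppose that the displacement $D_*-Vd_i$ were attained in time $T_*-d$. Then (6) would give $V|d-d_i|\le C|d|$, and hence $|d-d_i|\le0.01a_i$. Step 1 excludes this. So infeasible displacements also converge to $D_*$ strictly from below, which proves the theorem. ∎

**Corollary 1.** *On these vertical lines, for every $N$, all but finitely many feasible components admit no feasible control with at most $N$ constant pieces.*

*Proof.* By the Tarski–Seidenberg theorem, the positions admitting such a control form a semialgebraic subset of $\mathbb R$. This is a finite union of intervals and points, each contained in one component. ∎

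## VI. Conclusion

This paper has bounded how far the higher/lower test of MIM can be extended to arbitrary terminal states. Without state constraints, $\Theta(n^2)$ thresholds are necessary in the worst case and sufficient for the optimal direction. With full symmetric constraints and order at least 24, there are vertical lines on which finitely many thresholds cannot decide feasibility. On them, any planner restricted to a finite list of switching laws fails on infinitely many feasible components, however much motion time it is allowed.

The examples use specially chosen boundary states, so they do not contradict the success on random instances reported in [1]. The orders 23 and 24 are not claimed to be minimal. The least orders under symmetric bounds, and the sharp constant in Theorem 1, remain open.
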